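# Certificate size and iteration count of the restriction of the right hand side for nondegenerate generalized semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Mitsos and Tsoukalas (J. Glob. Optim. 61:1–17, 2015) for generalized semi-infinite programs certifies optimality by a finite set of lower-level points. This article determines how many points are needed and how many the algorithm uses, for smooth programs with a unique nondegenerate minimizer and exactly solved subproblems. The answer depends on the rank $r$ of certain active gradients. For $r\ge1$, the smallest certificate for tolerance $\varepsilon$ has order $\varepsilon^{-r/2}$. Under a lower-level constraint qualification, the lower bounding procedure attains this order if its auxiliary problem is solved in every iteration. The upper bounding procedure can be far slower: on an example with affine data and $n$ variables, it enumerates a grid with order $\varepsilon^{-n}$ points. Using the auxiliary problem in both procedures gives order $\varepsilon^{-r/2}$ for $r\ge1$, and at most $\log(1/\varepsilon)$ for $r=0$. Leading constants are obtained in special cases. They involve the covering density of the simplex and the entropy of the parameter $\alpha$ of the auxiliary problem.

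**Keywords** GSIP · Discretization · Slater point · Cluster problem · Global optimization

## 1 Introduction

Design under decision-dependent uncertainty leads to generalized semi-infinite programs (GSIP), in which a constraint must hold on an index set that moves with the variables. Without convexity, a standard way to solve them globally is adaptive discretization, which goes back to Blankenship and Falk [1]; see [2] for current solvers. Every iteration requires global optimization, so the number of iterations matters.

Mitsos and Tsoukalas [3] extended this approach to GSIP. Their lower bounding procedure collects lower-level Slater points, found by an auxiliary problem with a parameter $\alpha\in(0,1)$. Their upper bounding procedure collects lower-level maximizers and restricts the right hand sides. Harwood [4] showed that the lower bounds need not converge under the assumptions of [3], and recommended a max-min subproblem instead, as in [5].

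Less is known about speed. Still [6] bounded the discretization error in terms of the mesh size. For semi-infinite programs (SIP) with $n_x$ variables and $n_y$ index variables, Turan et al. [7] give, under Lipschitz assumptions, the bounds $O(\varepsilon^{-n_x})$ for the method of [1] and $O(\varepsilon^{-\min\{n_x,n_y\}})$ for an optimal discretization. These also apply to the SIP relaxation of a GSIP. They do not determine the order for a given problem, the effect of $\alpha$, or whether the two procedures of [3] are equally efficient.

The goal of this article is to settle these questions for smooth problems with a unique nondegenerate minimizer. A lower-level point of a GSIP excludes a wedge, rather than a half-space, and it does so in $r$ directions tangent to the constraints. This causes a cluster problem of the kind known from branch-and-bound [8].

Several tools are borrowed. Counting points by an integral of the inverse gap is familiar from Lipschitz optimization [9,10]. Covering densities appear in a similar way in the approximation of convex bodies [11]. The splitting process in Sect. 3.2 is Kakutani's [12], and the entropy formula for its exact version is known from coding theory [13]. To our knowledge, their connection with GSIP and the five theorems below are new.

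Section 2 gives the order of the smallest certificate, analyzes both procedures, and modifies the second. Section 3 gives leading constants in two special cases. Section 4 contains examples and reproduces by hand the largest iteration count reported in [3]. Section 5 concludes.

## 2 Iteration count

### 2.1 Definitions and assumptions

The problem is

$$\inf_{x\in X} f(x)\quad\text{s.t.}\quad g^U(x,y)\le0\quad\forall y\in Y:\ g^L(x,y)\le 0, \tag{GSIP}$$

with $X\subset\mathbb R^{n_x}$, $Y\subset\mathbb R^{n_y}$ and $n_g$ lower-level constraints $g^L_j$. The lower-level program is

$$v(x)=\max\{g^U(x,y):\ y\in Y,\ g^L(x,y)\le0\}. \tag{LLP}$$

Put

$$\sigma_0=g^U,\qquad \sigma_j=-g_j^L,\qquad \sigma=\min_{0\le j\le n_g}\sigma_j,\qquad \varphi(x)=\max_{y\in Y}\sigma(x,y).$$

Then $\varphi(x)\ge0$ if and only if $v(x)\ge0$, and in that case $v(x)\ge\varphi(x)$. The relaxation used in [3] and its discretization are

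$$f^*=\min\{f(x):\ x\in X,\ \varphi(x)\le0\}, \tag{GSIP-REL}$$

$$\min\{f(x):\ x\in X,\ \sigma(x,y)\le0\ \ \forall y\in Y^{LBD}\}. \tag{GSIP-LBD}$$

We say that $y$ *cuts* $x$ if $\sigma(x,y)>0$. A finite subset of $Y$ is an *$\varepsilon$-certificate* if every $x\in X$ with $f(x)<f^*-\varepsilon$ is cut by one of its points. Equivalently, it gives (GSIP-LBD) a value of at least $f^*-\varepsilon$. The smallest size of an $\varepsilon$-certificate is denoted by $N(\varepsilon)$.

Throughout, subproblems are solved exactly and discretizations start empty. The positive constants $c,C$ may change from line to line.

**Assumption 1** The sets $X$ and $Y$ are compact and described by finitely many inequalities. All defining functions are twice continuously differentiable.

A solution of a nonlinear program is called *nondegenerate* if it satisfies linear independence of the active gradients (LICQ), strict complementarity and the second-order sufficient condition.

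**Assumption 2** (a) Problem (GSIP-REL) has a unique global minimizer $x^*$, and $\varphi(x^*)=0$. The function $\sigma(x^*,\cdot)$ has finitely many maximizers $y_1^*,\dots,y_p^*$ on $Y$. Each $(y_i^*,0)$ is a nondegenerate solution of

$$\max_{y\in Y,\,z}\{z:\ z\le\sigma_j(x^*,y),\ j=0,\dots,n_g\}. \tag{1}$$

(b) With $\varphi_i$ as defined below, $x^*$ is a nondegenerate solution of $\min\{f(x):x\in X,\ \varphi_i(x)\le0,\ i=1,\dots,p\}$.

This is a condition of the type of the symmetric reduction ansatz. See [14] for genericity results, which are not used here.

Let $J_i=\{j:\sigma_j(x^*,y_i^*)=0\}$. For $j\in J_i$, let $a_{ij}=\nabla_x\sigma_j(x^*,y_i^*)$ and let $\gamma_{ij}>0$ be the multipliers in (1), which sum to one. Choose small disjoint compact neighborhoods $V_i$ of $y_i^*$ in $Y$, and put

$$\Phi_i(x,b)=\max_{y\in V_i}\min_{j\in J_i}\,(\sigma_j(x,y)-b_j),\qquad \varphi_i(x)=\Phi_i(x,0).$$

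By the sensitivity theorem for nondegenerate solutions [15], $\Phi_i$ is $C^2$ near $(x^*,0)$ and its maximizer is unique and $C^1$. At $(x^*,0)$ we have $\nabla_x\Phi_i=\sum_j\gamma_{ij}a_{ij}$ and $\partial\Phi_i/\partial b_j=-\gamma_{ij}$. For $x$ near $x^*$, $\varphi=\max_i\varphi_i$, and $\sigma=\min_{j\in J_i}\sigma_j$ on $V_i$.

Let $T$ be the common null space of the active gradients in Assumption 2(b). The *rank* of the problem is

$$r=\max_i r_i,\qquad r_i=\operatorname{rank}\{a_{ij}|_T:\ j\in J_i\}.$$

Since $\sum_j\gamma_{ij}a_{ij}$ vanishes on $T$, we have $r_i\le|J_i|-1$, and so $r\le\min\{n_g,n_x-1\}$. If no lower-level constraint is active, then $r=0$.

If $x,x'$ are within $O(\sqrt\delta)$ of $x^*$, and $y$ is within $O(\sqrt\delta)$ of $y_i^*$, then

$$\sigma_j(x',y)-\sigma_j(x,y)=a_{ij}\cdot(x'-x)+O(\sqrt\delta\,|x'-x|),\qquad j\in J_i. \tag{2}$$

The next two lemmas hold under Assumptions 1 and 2 and are proved in Appendix A.

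**Lemma 1** *Fix $A>0$. For small $\delta>0$, let $x\in X$ satisfy $f(x)\le f^*+A\delta$ and $\varphi(x)\le\delta$.*

*(i) Then $|x-x^*|\le C\sqrt\delta$, $\operatorname{dist}(x-x^*,T)\le C\delta$ and $f(x)\ge f^*-C\delta$.*

*(ii) If $y\in Y$ and $\sigma(x,y)\ge0$, then $y\in V_i$ for some $i$, $|y-y_i^*|\le C\sqrt\delta$, and uniformly as $\delta\to0$,*
$$\sum_{j\in J_i}\gamma_{ij}\sigma_j(x,y)\le(1+o(1))\,\varphi_i(x).$$

**Lemma 2** *Fix $A,\mu>0$. Let $\delta>0$, and let $(x^k,y^k)\in X\times Y$, $k=1,\dots,m$, satisfy $f(x^k)\le f^*+A\delta$, $\varphi(x^k)\le\delta$, $\sigma(x^k,y^k)\ge0$ and*
$$\sigma(x^l,y^k)\le\sigma(x^k,y^k)-\mu\delta\qquad\text{for } k<l.$$
*Then $m\le C(1+\delta^{-r/2})$.*

### 2.2 Lower bound

The lower bounding procedure solves (GSIP-LBD) to obtain $\bar x$, and then adds a point $\bar y$ to $Y^{LBD}$. Two rules for $\bar y$ are considered. The *max-min rule* [4,5] maximizes $\sigma(\bar x,\cdot)$ on $Y$. The *auxiliary rule* solves

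$$\min_{y\in Y}\ \max_j g_j^L(\bar x,y)\quad\text{s.t.}\quad g^U(\bar x,y)\ge\alpha\,v(\bar x) \tag{LLP-aux}$$

in every iteration, as in the implementation in [3, Sect. 3].

A rule is *admissible* if, for some $\kappa>0$, it gives $\sigma(\bar x,\bar y)\ge\kappa\varphi(\bar x)$ whenever $\varphi(\bar x)\ge0$. The max-min rule is admissible. The auxiliary rule needs a further assumption, which excludes the failure found in [4].

**Assumption 3** The constraints of (LLP), including those of $Y$, satisfy the Mangasarian–Fromovitz constraint qualification at every $(x,y)\in X\times Y$ with $\sigma(x,y)\ge0$.

**Lemma 3** *Under Assumptions 1 and 3, the auxiliary rule is admissible for every $\alpha\in(0,1)$.*

*Proof* The set $\{\sigma\ge0\}$ is compact, and a Mangasarian–Fromovitz direction at one of its points also serves nearby points. Hence there are $c,\tau_0>0$ such that, for $(x,y)$ in this set and $0\le\tau\le\tau_0$, some $y'\in Y$ has $|y'-y|\le\tau$ and $\max_jg_j^L(x,y')\le-c\tau$.

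Apply this to $\bar x$ and a solution of (LLP), with $\tau=c'v(\bar x)$. For small $c'>0$, independent of $\bar x$, the point $y'$ is feasible in (LLP-aux). Thus $\sigma(\bar x,\bar y)\ge\min\{\alpha,cc'\}\,v(\bar x)$, and $v(\bar x)\ge\varphi(\bar x)$. □

Let $K(\varepsilon)$ be the number of points added until $Y^{LBD}$ is an $\varepsilon$-certificate.

**Theorem 1** *Let Assumptions 1 and 2 hold and let the rule be admissible. If $r\ge1$, then for small $\varepsilon$*
$$c\,\varepsilon^{-r/2}\le N(\varepsilon)\le K(\varepsilon)\le C\,\varepsilon^{-r/2}.$$
*If $r=0$, then $K(\varepsilon)\le C\log(1/\varepsilon)$.*

*Proof* *Bound on $K$.* The iterates $x^k$ satisfy $f(x^k)\le f^*$, and none is cut by an earlier point. Those with $\delta/2<\varphi(x^k)\le\delta$ therefore satisfy Lemma 2 with $\mu=\kappa/2$. Summing over dyadic values gives, for small $\delta$,

$$\#\{k:\varphi(x^k)\ge\delta\}\le\begin{cases}C\delta^{-r/2},&r\ge1,\\ C\log(1/\delta),&r=0.\end{cases} \tag{3}$$

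By Lemma 1(i), $f(x^k)<f^*-\varepsilon$ implies $\varphi(x^k)\ge c\varepsilon$. This gives the bound on $K$.

*Bound on $N$.* Choose $i$ with $r_i=r$, and an $r$-dimensional subspace $T_1\subset T$ on which $t\mapsto(a_{ij}\cdot t)_j$ is injective. The multiplier of $\varphi_i$ is positive. By LICQ, there is thus a vector $w$ along which $f$ has derivative $-3$ and every active constraint other than $\varphi_i$ has derivative $-1$. Put

$$x(t)=x^*+t+\varepsilon w,\qquad t\in T_1,\quad |t|\le\rho\sqrt\varepsilon .$$

For small fixed $\rho$ and small $\varepsilon$, Taylor expansion gives $x(t)\in X$, $f(x(t))<f^*-\varepsilon$, $\varphi_i(x(t))\le C\varepsilon$, and $\varphi_l(x(t))<0$ for $l\ne i$. A certificate must cut each $x(t)$, and only points of $V_i$ can do so.

Suppose that $y$ cuts both $x(t)$ and $x(t')$. By Lemma 1(ii), $|y-y_i^*|\le C\sqrt\varepsilon$, and $0<\sigma_j\le C\varepsilon$ at both points for all $j\in J_i$. By (2), $|a_{ij}\cdot(t-t')|\le C\varepsilon$ for these $j$, so $|t-t'|\le C\varepsilon$. Covering an $r$-dimensional ball of radius $\rho\sqrt\varepsilon$ by sets of diameter $C\varepsilon$ takes at least $c\,\varepsilon^{-r/2}$ sets. □

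### 2.3 Upper bound

All restriction parameters are given a common value $\varepsilon^R$, as in the experiments in [3]. The upper bounding procedure solves

$$\min\{f(x):\ x\in X,\ \sigma(x,y)\le-\varepsilon^R\ \ \forall y\in Y^{UBD}\}. \tag{GSIP-UBD}$$

A minimizer $\bar x$ is *accepted* if $v(\bar x)<0$. After an acceptance, or if the problem is infeasible, $\varepsilon^R$ is divided by a fixed $\omega>1$. Otherwise $\bar x$ is *rejected*, and a solution of (LLP) is added to $Y^{UBD}$.

Algorithm 1 of [3] makes one step of each procedure per iteration. It stops when the bounds differ by at most $\varepsilon^f$, or when the lower bounding procedure finds a feasible point.

By LICQ, for small $\varepsilon^R$ there is a point of $X$ within $O(\varepsilon^R)$ of $x^*$ with $\varphi\le-\varepsilon^R$. Hence $f^*$ is the infimum of (GSIP), problem (GSIP-UBD) is feasible for small $\varepsilon^R$, and for some $A$ all its minimizers satisfy

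$$f(\bar x)\le f^*+A\varepsilon^R. \tag{4}$$

Points rejected at the same value of $\varepsilon^R$ are at least $c\varepsilon^R$ apart, because $\sigma$ is Lipschitz. An $\varepsilon$-optimal point is therefore found in $O(\varepsilon^{-n_x})$ iterations. The following example shows that this crude bound is attained.

Let $n\ge1$, $s(x)=\sum_{j=1}^nx_j$ and $h(x)=s(x)-\frac13+\sum_{j=2}^nx_j$. Consider

$$\begin{aligned}
&X=[0,1]^n,\qquad Y=[-n-1,n+1]^{n+1},\qquad f(x)=-s(x),\\
&g^U=\sum_{j=1}^{n+1}y_j+4h(x),\qquad g_j^L=y_j-x_j\ \ (j\le n),\qquad g^L_{n+1}=y_{n+1}+s(x).
\end{aligned}\tag{EX}$$

**Theorem 2** *Problem (EX) satisfies Assumptions 1–3 with $r=0$. Start with $\varepsilon^R=1$ and take $\omega=2$, as in [3]. When the upper bounding procedure accepts a point at $\varepsilon^R=2^{-k}$, the points rejected so far are exactly those of*
$$G_k=\{x\in2^{-k}\mathbb Z^n\cap X:\ f(x)<f^*\},$$
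*and the upper bound is $f^*+2^{-k}/4$. For $\varepsilon^f\le1/4$, Algorithm 1 of [3] needs at least $\frac23(4\varepsilon^f)^{-n}$ iterations, however $Y^{LBD}$ is populated.*

*Proof* *The assumptions.* The unique solution of (LLP) is $y(x)=(x,-s(x))$, with $v=4h$. Thus $x^*=(\frac13,0,\dots,0)$ and $f^*=-\frac13$.

Since $\sum_j\sigma_j=4h$, the only point of $Y$ with $\sigma(x^*,y)\ge0$ is $y(x^*)$. There, all $n+2$ constraints of (1) are active and independent, with multipliers $1/(n+2)$. Near $x^*$ we have $\varphi=4h/(n+2)$.

At $x^*$, the $n$ active constraints $\varphi\le0$ and $x_j\ge0$ ($j\ge2$) are independent and have positive multipliers. Hence $T=\{0\}$ and $r=0$. Assumption 3 holds because the lower-level constraints are affine and strictly satisfied at $y=-(n+\frac12)(1,\dots,1)$.

*Upper bounding procedure.* Let $\varepsilon^R=2^{-k}$, and assume inductively that the set $P$ of rejected points lies in $G_k$. Each $x'\in P$ imposes the disjunction

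$$4h(x)\le-\varepsilon^R\quad\vee\quad\exists j:\ x_j\le x_j'-\varepsilon^R\quad\vee\quad s(x)\ge s(x')+\varepsilon^R .$$

Among the points satisfying the first clause, the unique best is $\hat x=(\frac13-\frac{\varepsilon^R}4,0,\dots,0)$.

The other two clauses remain true when $x$ is rounded up to the grid $2^{-k}\mathbb Z^n$. Rounding improves $f$ strictly unless $x$ is on the grid. A grid point satisfies one of these two clauses exactly when it differs from $x'$. So every minimizer is either $\hat x$ or a grid point outside $P$ with the largest value of $s$.

If $P\ne G_k$, the minimizer lies in $G_k\setminus P$. It has $h>0$ and is rejected. If $P=G_k$, the remaining grid points have $s\le\frac13-\frac{\varepsilon^R}3$, since $\operatorname{dist}(\frac13,2^{-k}\mathbb Z)=2^{-k}/3$. The minimizer is then $\hat x$, which is accepted. As $G_k\subset G_{k+1}$, the induction continues.

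*Termination.* No finite set gives the lower bound $f^*$. Otherwise a single $y$ would cut $(\frac13+\tau,0,\dots,0)$ for a sequence $\tau\downarrow0$. Then $\sigma(x^*,y)\ge0$, so $y=y(x^*)$. But $g^L_{n+1}=\tau>0$ at these pairs, a contradiction.

The algorithm can therefore stop only after an acceptance with $2^{-k}\le4\varepsilon^f$. Finally, $|G_k|\ge\frac23\,2^{kn}$. □

**Remark 1** The growth of $Y^{UBD}$ does not depend on the alignment of the grid. Perturb $f,g^U,g^L$ slightly in the $C^1$ norm. Any solution $\bar y$ of (LLP) at $\bar x$ stays near $y(\bar x)$, with multipliers near one, so all $n+1$ constraints remain active. This gives $\max_jg_j^L(x,\bar y)\ge c|x-\bar x|$ on $X$. Thus $\bar y$ excludes only points within $C\varepsilon^R$ of $\bar x$. Before any acceptance, a fixed neighborhood of $(1,\dots,1)$ in $X$ must be excluded. Hence $|Y^{UBD}|\ge c(\varepsilon^R)^{-n}$ at every acceptance, for every $\omega$.

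### 2.4 Main algorithm

A solution of (LLP) can lie on the boundary of the lower-level feasible set. Its margin is then only $\varepsilon^R$, however infeasible $\bar x$ is. This suggests the following change.

**Algorithm M** Run Algorithm 1 of [3], but select the points of both $Y^{LBD}$ and $Y^{UBD}$ by an admissible rule.

With the auxiliary rule, this adds one solution of (LLP-aux) per rejected point.

**Theorem 3** *Let Assumptions 1 and 2 hold. For any initial $\varepsilon^R>0$ and any $\omega>1$, Algorithm M terminates with a feasible $\varepsilon^f$-optimal point. As $\varepsilon^f\to0$, the number of iterations is $O((\varepsilon^f)^{-r/2})$ if $r\ge1$, and $O(\log(1/\varepsilon^f))$ if $r=0$.*

*Proof* Theorem 1 bounds the number of iterations until the lower bound reaches $f^*-\varepsilon^f/2$. By (4), it remains to count the upper bounding steps until an acceptance with $A\varepsilon^R\le\varepsilon^f/2$. This takes $O(\log(1/\varepsilon^f))$ reductions, and $\varepsilon^R\ge c\varepsilon^f$ throughout. Every rejected point has $\varphi\ge0$.

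*Small violations.* Fix a value of $\varepsilon^R$, and consider the points rejected at this value with $\varphi\le\varepsilon^R$. For two of them, with $k<l$, we have $\sigma(x^l,y^k)\le-\varepsilon^R$ and $\sigma(x^k,y^k)\ge0$. By (4), Lemma 2 applies with $\delta=\varepsilon^R$ and $\mu=1$.

*Large violations.* Fix $\delta$, and consider all rejected points with $\delta/2<\varphi\le\delta$ for which $\varphi$ exceeds the current $\varepsilon^R$. They satisfy $f\le f^*+A\delta$, $\sigma(x^k,y^k)\ge\kappa\delta/2$, and $\sigma(x^l,y^k)\le0$ for $k<l$. Lemma 2 applies with $\mu=\kappa/2$.

*Combination.* Sum the first bound over the values of $\varepsilon^R$ and the second over dyadic $\delta\ge c\varepsilon^f$. Both sums have the stated order. □

For $r\ge1$ this order is optimal among methods that certify through (GSIP-LBD) and add boundedly many points per iteration, since such methods need $N(\varepsilon^f)$ points. On (EX), the change reduces the order from $(\varepsilon^f)^{-n}$ to at most $\log(1/\varepsilon^f)$.

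## 3 Leading constants

### 3.1 Smallest certificate

Suppose that $p=1$, that no constraint of $X$ is active, and that

$$r=n_x-1=|J_1|-1\ge1. \tag{5}$$

The index $i$ is dropped. The only linear relation among the $a_j|_T$ has coefficients $\gamma_j$, and $\sum_j\gamma_ja_j=\nabla\varphi(x^*)\ne0$. So the $a_j$ form a basis of $\mathbb R^{n_x}$, and

$$\Delta=\{t\in T:\ a_j\cdot t>-1\ \ \forall j\in J\}$$

is an $r$-simplex. For $\delta>0$, the translates of $\delta\Delta$ are exactly the sets

$$\{t\in T:\ a_j\cdot t>-b_j\ \ \forall j\in J\}\qquad\text{with }\ \textstyle\sum_j\gamma_jb_j=\delta. \tag{6}$$

Let $\lambda>0$ be the multiplier of $\varphi$. The form $Q(t)=\frac12t^\top\nabla^2(f+\lambda\varphi)(x^*)\,t$ is positive definite on $T$.

Let $\theta_r$ be the least density of a covering of $\mathbb R^r$ by translates of a simplex. Thus the least number of translates covering a large cube is asymptotic to $\theta_r$ times the ratio of the volumes [16]. We have $\theta_1=1$ and $\theta_2=3/2$ [17].

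**Theorem 4** *Under Assumptions 1 and 2 and the conditions above,*
$$\lim_{\varepsilon\to0}\varepsilon^{r/2}N(\varepsilon)=\frac{\theta_r\,\lambda^r}{\operatorname{vol}\Delta}\int_T\frac{dt}{(1+Q(t))^r}.$$

*Proof* Let $w$ satisfy $a_j\cdot w=1$ for all $j\in J$. Fix a large $M$ and a small $\eta>0$, and consider $t\in T$ with $|t|\le M\sqrt\varepsilon$.

Since $\nabla f(x^*)\cdot w=-\lambda$, the level set $f=f^*-\varepsilon$ is locally a graph $x_\varepsilon(t)=x^*+t+u_\varepsilon(t)w$. Here $u_\varepsilon=O(\varepsilon)$ and $\nabla u_\varepsilon=O(\sqrt\varepsilon)$. Expanding $f+\lambda\varphi$ gives

$$\varphi(x_\varepsilon(t))=\delta(t)+o(\varepsilon),\qquad\delta(t)=(\varepsilon+Q(t))/\lambda .$$

*Every point cuts at most a simplex.* Let $y$ cut $x_\varepsilon(t)$, and put $b_j=\sigma_j(x_\varepsilon(t),y)$. Lemma 1(ii) gives $\sum_j\gamma_jb_j\le\delta(t)+o(\varepsilon)$. If $y$ also cuts $x_\varepsilon(t')$, then $|t'-t|=O(\varepsilon)$, as in the proof of Theorem 1. By (2),

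$$0<\sigma_j(x_\varepsilon(t'),y)=b_j+a_j\cdot(t'-t)+o(\varepsilon).$$

By (6), all such $t'$ lie in one translate of $(1+\eta)\delta(t)\Delta$.

*Every slightly smaller simplex is cut.* Let $S$ be a closed translate of $(1-\eta)\delta(t)\Delta$ containing $t$. Write $S=\{t':a_j\cdot(t'-t)\ge-b_j\ \forall j\}$, where $b_j\ge0$ and $\sum_j\gamma_jb_j=(1-\eta)\delta(t)$. With $b_j'=b_j+\eta\delta(t)/2$,

$$\Phi(x_\varepsilon(t),b')=\eta\delta(t)/2+o(\varepsilon)>0 .$$

The corresponding maximizer $y$ is within $O(\sqrt\varepsilon)$ of $y^*$ and has $\sigma_j(x_\varepsilon(t),y)>b_j'$. For $t'\in S$ and $0\le u\le C\varepsilon$, (2) gives

$$\sigma_j(x_\varepsilon(t')+uw,\,y)\ge\eta\delta(t)/2+u-o(\varepsilon)>0 .$$

So $y$ cuts all these points.

*Counting.* Tile $T$ by cubes of side $\eta\sqrt\varepsilon$. On each cube, $\delta(t)$ is constant up to a factor $1+O(\eta)$, and the simplices have diameter $O(\varepsilon)$.

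An $(\varepsilon-\varepsilon^2)$-certificate cuts every $x_\varepsilon(t)$. Shrink the cubes by $O(\varepsilon)$, so that no point serves two of them. By the first step, the size of the certificate is at least

$$(1-O(\eta)-o(1))\ \theta_r\int_{|t|\le M\sqrt\varepsilon}\frac{dt}{\delta(t)^r\operatorname{vol}\Delta}. \tag{7}$$

Conversely, take $M'=cM^2$ with $c$ small. By Lemma 1(i), every point of $X$ with $f<f^*-\varepsilon$ and $\varphi\le M'\varepsilon$ has the form $x_\varepsilon(t)+uw$, with $|t|\le M\sqrt\varepsilon$ and $0\le u\le C\varepsilon$. By the second step, these points are cut by a set whose size is (7) with the prefactor $1+O(\eta)+o(1)$.

For the points with $f<f^*-\varepsilon$ and $\varphi>M'\varepsilon$, repeatedly choose an uncut one and apply the max-min rule. The argument for (3) shows that this stops after $O(M^{-r}\varepsilon^{-r/2})$ steps.

Substitute $t=\sqrt\varepsilon\,\tau$, and let $\varepsilon\to0$, then $\eta\to0$, then $M\to\infty$. □

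### 3.2 The parameter α

In the smallest dimensions that allow $r=1$, the cost of the procedure can be compared exactly with $N(\varepsilon)$. Put

$$H(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta).$$

**Theorem 5** *Let Assumptions 1 and 2 hold with $n_x=2$, $n_y=n_g=1$ and $r=1$. Put $\beta=\alpha$ for the auxiliary rule, under Assumption 3, and $\beta=\gamma_0$ for the max-min rule. If $\ln\beta/\ln(1-\beta)$ is irrational, then*
$$\lim_{\varepsilon\to0}\frac{K(\varepsilon)}{N(\varepsilon)}=\frac1{H(\beta)}.$$
*If $\beta=\frac12$, all limit points of this ratio lie in $[1,2]$.*

*Proof* *Points as intervals.* Since $r=1$, exactly one constraint is active at $x^*$, and $J=\{0,1\}$. Hence Theorem 4 applies. By LICQ in (1), no constraint of $Y$ is active.

The derivatives $D_0=\partial_yg^U$ and $D_1=\partial_yg^L$ at $(x^*,y^*)$ satisfy $\gamma_0D_0=\gamma_1D_1$, and by LICQ they are nonzero. Reflecting $y$ if necessary, we take them positive.

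For $x$ near $x^*$, let $y^-(x)$ and $y^+(x)$ be the zeros of $g^U(x,\cdot)$ and $g^L(x,\cdot)$ near $y^*$. Then $y$ cuts $x$ exactly when $y^-<y<y^+$. As $a_0$ and $a_1$ are independent, $(y^-,y^+)$ are local coordinates. We identify $x$ with the interval $I=(y^-,y^+)$, of length $\ell$ and position $t=y^--y^*$.

Parametrize $T$ by the linearization of $t$. Then $\operatorname{vol}\Delta=1/D_0+1/D_1$, and as $x\to x^*$ with $\ell\ge0$,

$$\varphi=(1+o(1))\frac{\ell}{\operatorname{vol}\Delta},\qquad f-f^*=(1+o(1))\,Q(t)-(1+o(1))\frac{\lambda\ell}{\operatorname{vol}\Delta}.$$

Near $x^*$, $f$ is strictly increasing in $y^-$ and strictly decreasing in $y^+$.

Call $I$ *critical* if $f(I)<f^*-\varepsilon$. This means

$$\ell>(1+o(1))\,\ell_\varepsilon(t),\qquad \ell_\varepsilon(t)=\frac{\operatorname{vol}\Delta}{\lambda}\,(\varepsilon+Q(t)).$$

In these terms, Theorem 4 reads $N(\varepsilon)\sim\int_{\mathbb R}dt/\ell_\varepsilon(t)$.

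The auxiliary rule selects the point of $I$ where $g^U(x,y)=\alpha g^U(x,y^+)$. The max-min rule selects the point where $g^U=-g^L$. Since $\gamma_0=D_1/(D_0+D_1)$, both rules split $I$ at the fraction $\beta+O(|t|+\ell)$ of its length.

*The procedure as a splitting process.* By Theorem 1, no finite set gives the exact bound. By (3) and Lemma 1, the iterates converge to $x^*$. Fix a small closed interval $V$ around $y^*$. From some iteration $k_0$ on, both endpoints of every iterate lie in the interior of $V$.

By the monotonicity of $f$, such an iterate is a gap between consecutive points of $Y^{LBD}$. Conversely, each gap inside $V$ is feasible in (GSIP-LBD). So from $k_0$ on, the procedure splits a gap with the smallest value of $f$.

At iteration $k_0$, the set $Y^{LBD}\cap V$ has points strictly on both sides of $y^*$. Otherwise a fixed interval with endpoint $y^*$ and $f<f^*$ would never be cut, contradicting Theorem 1.

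The gaps at iteration $k_0$ are thus the roots of binary trees whose closures cover a neighborhood of $y^*$. Since $f$ increases from parent to child, $K(\varepsilon)$ is the number of critical nodes plus $O(1)$. Every critical node is an iterate.

*Counting critical nodes.* Fix $M$. By (3), there are $O(\varepsilon^{-3/8})$ critical nodes longer than $\varepsilon^{3/4}$. Critical nodes with $|t|>M\sqrt\varepsilon$ have $\varphi\ge cM^2\varepsilon$, so there are $O(M^{-1}\varepsilon^{-1/2})$ of them.

All other critical nodes lie in the subtrees of the maximal nodes $I$ that have length at most $\varepsilon^{3/4}$ and meet the window $|t|\le M\sqrt\varepsilon$. These $I$ have length at least $c\,\varepsilon^{3/4}$.

Let $Z(s)$ be the number of intervals longer than $1$, including the first, obtained from an interval of length $s$ by repeated splitting at exactly the fraction $\beta$.

In the subtree of $I$, the splitting fractions are $\beta+O(\sqrt\varepsilon)$. Only $O(\log(1/\varepsilon))$ generations contain intervals longer than $c\varepsilon$. The relevant lengths therefore agree with those of exact splitting up to a factor $1+o(1)$. Moreover, $\ell_\varepsilon(t)=(1+o(1))\ell_\varepsilon(t_I)$ on $I$. The number of critical nodes in this subtree thus lies between two values of the form

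$$Z\big((1\pm o(1))\,|I|/\ell_\varepsilon(t_I)\big).$$

Here $|I|/\ell_\varepsilon(t_I)\to\infty$ uniformly, and $\sum_I|I|/\ell_\varepsilon(t_I)$ is a Riemann sum for the integral of $1/\ell_\varepsilon$ over the window. Letting $M\to\infty$ shows that all limit points of $K/N$ lie between $\liminf Z(s)/s$ and $\limsup Z(s)/s$, taken as $s\to\infty$.

*Exact splitting.* We have $Z(s)=0$ for $s\le1$, and $Z(s)=1+Z(\beta s)+Z((1-\beta)s)$ for $s>1$. So $z(u)=e^{-u}Z(e^u)$ solves the renewal equation

$$z(u)=e^{-u}+\beta\,z(u+\ln\beta)+(1-\beta)\,z(u+\ln(1-\beta)),\qquad u>0 .$$

Its step distribution has mean $H(\beta)$, and it is nonarithmetic if $\ln\beta/\ln(1-\beta)$ is irrational. The key renewal theorem [18, Sect. XI.1] then gives
$$z(u)\to H(\beta)^{-1}\int_0^\infty e^{-u}du=1/H(\beta).$$
For $\beta=\frac12$ and $s>1$, $Z(s)=2^{\lceil\log_2s\rceil}-1$, which gives the interval $[1,2]$. □

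The irrationality condition excludes only countably many $\beta$. For the remaining values, the overhead exceeds $1/\ln2\approx1.44$ and approaches this number as $\alpha\to\frac12$. This supports the choice $\alpha=0.5$ made in [3].

Multiplying $g^U$ by a positive constant changes neither $N(\varepsilon)$ nor the auxiliary rule, but it can move $\gamma_0$ anywhere in $(0,1)$. The max-min rule, although it needs no Assumption 3, can therefore be slower than the auxiliary rule by an arbitrarily large factor.

## 4 Numerical examples

**Example 1** Every rank occurs, even with a convex objective and affine constraints. For $r\ge1$, take $X=[-1,1]^{r+1}$, $Y=[-2,2]^r$ and

$$f=x_0+\sum_{j=1}^r(x_j^2-x_j),\qquad g^U=\sum_{j=1}^ry_j-x_0,\qquad g_j^L=y_j-x_j .$$

The feasible set is given by $\sum_{j\ge1} x_j\le x_0$, and $x^*=0$. In the coordinates $x_1,\dots,x_r$ on $T$, we have $Q(t)=|t|^2$, $\lambda=r+1$ and $\operatorname{vol}\Delta=(r+1)^r/r!$. Theorem 4 gives

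$$N(\varepsilon)\sim\theta_r\,r\,\pi^{r/2}\,\Gamma(r/2)\,\varepsilon^{-r/2}.$$

This is $\pi/\sqrt\varepsilon$ for $r=1$ and $3\pi/\varepsilon$ for $r=2$.

**Example 2** In [3, Table 1], Problem 3 takes 40 iterations, more than any other. Its data are $X=[0,1]^2$, $Y=[0,1]^3$ and

$$f=-\tfrac12x_1^4+2x_1x_2-2x_1^2,\qquad g^U=y_1^2+y_2^2-x_1+x_1^2-x_2,\qquad g^L=|y|^2-x_1 .$$

It violates Assumption 2, but it reduces exactly to interval splitting. The auxiliary rule selects points with $y_3=0$. Such a point cuts $x$ when $y_1^2+y_2^2$ lies in the interval $(x_1-x_1^2+x_2,\ x_1)$, and $\alpha=0.5$ selects the midpoint. With $\ell$ the length of the interval and $t=1-x_1$,

$$f+\tfrac12=t^2-\tfrac12t^4-2(1-t)\ell .$$

The first interval is $(0,1)$. The bound $x_2\ge0$ shortens its left half to $(\frac14,\frac12)$. Counting by hand the intervals with $f<-0.51$ gives:

| $\ell$ | 1 | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 | 1/64 | 1/128 |
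|---|---|---|---|---|---|---|---|---|
| intervals | 1 | 1 | 3 | 4 | 5 | 7 | 9 | 9 |

The total is 39, so the 40th lower bound is the first within $0.01$ of $f^*=-0.5$. It is attained at $\ell=1/128$, $t=9/128$, with value $-0.50959$. The reported values are 40 iterations and the bound $-0.50969$, obtained with a subsolver tolerance of $10^{-4}$.

## 5 Conclusions

For nondegenerate GSIP of rank $r\ge1$, a certificate made of fixed lower-level points requires order $\varepsilon^{-r/2}$ points. Under a lower-level constraint qualification, the auxiliary problem of [3] achieves this order. It should also be used in the upper bounding procedure, which otherwise can be as slow as grid search.

The lower bound does not apply to methods in which lower-level points move with $x$, such as those in [6,19], and it gives a reason to use them. The leading constant of $N(\varepsilon)$ outside the setting of Theorem 4 is left open. So is the dependence on $\alpha$ in higher dimensions, where one point can remove several gaps at once.

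## Appendix A: Proofs of the local estimates

*Proof of Lemma 1* (i) By compactness and uniqueness of $x^*$, the points in question tend to $x^*$ uniformly as $\delta\to0$. By LICQ there are $C^2$ coordinates $(\xi,\zeta)$ centered at $x^*$, in which $\xi$ lists the slacks of the active constraints.

Strict complementarity gives $\partial f/\partial\xi_m\ge c$ near the origin. The second-order condition gives $f(0,\zeta)\ge f^*+c|\zeta|^2$. With $\xi^\pm$ the positive and negative parts of $\xi$,

$$f-f^*\ge c|\xi^+|-C|\xi^-|+c|\zeta|^2 .$$

The hypotheses give $|\xi^-|\le C\delta$ and $f-f^*\le A\delta$. Hence $|\xi|+|\zeta|^2\le C\delta$ and $f\ge f^*-C\delta$.

It follows that $|x-x^*|\le C\sqrt\delta$. The linearized active constraints equal $-\xi+O(|x-x^*|^2)=O(\delta)$, so $\operatorname{dist}(x-x^*,T)\le C\delta$.

(ii) By compactness, $y$ is close to some $y_i^*$ when $\delta$ is small. Use slack coordinates $(\xi,\zeta)$ in the same way for problem (1), with $x$ as a parameter. Uniformly for $x$ near $x^*$, the objective $z$ decreases at a positive rate in each slack, and it is strongly concave in $\zeta$ at $\xi=0$.

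Let $y_i(x)$ be the maximizer. Every feasible $(y,z)$ near $(y_i^*,0)$ then satisfies

$$z\le\varphi_i(x)-c\,|y-y_i(x)|^2 .$$

Taking $z=0$ gives $|y-y_i(x)|\le C\sqrt\delta$. Since $y_i(\cdot)$ is Lipschitz, (i) gives $|y-y_i^*|\le C\sqrt\delta$.

Finally, put $b_j=\sigma_j(x,y)\ge0$ for $j\in J_i$. Then $b\to0$ as $\delta\to0$, and

$$0\le\Phi_i(x,b)=\varphi_i(x)-\sum_{j\in J_i}(\gamma_{ij}+o(1))\,b_j .$$

As all $\gamma_{ij}$ are positive, the last claim follows. □

*Proof of Lemma 2* If $\delta$ exceeds a fixed $\delta_0>0$, the $x^k$ are separated by a fixed distance, because $\sigma$ is Lipschitz. Then $m$ is bounded.

For small $\delta$, Lemma 1 applies, and it suffices to count the $k$ with $y^k\in V_i$ for one fixed $i$. Decompose $\mathbb R^{n_x}=T_0\oplus T_1\oplus T^\perp$ orthogonally, where $T_0=\{t\in T:a_{ij}\cdot t=0\ \forall j\in J_i\}$ and $\dim T_1=r_i$.

By Lemma 1(i), the components of $x^k-x^*$ are $O(\sqrt\delta)$ in $T_0$ and $T_1$, and $O(\delta)$ in $T^\perp$. Cover this region by boxes with sides $\rho\sqrt\delta$ in $T_0$, and $\rho\delta$ in $T_1$ and $T^\perp$. For fixed $\rho$, this takes $O(\delta^{-r_i/2})$ boxes.

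If $x^k$ and $x^l$ lie in the same box, then (2) and Lemma 1(ii) give
$$|\sigma_j(x^l,y^k)-\sigma_j(x^k,y^k)|\le C\rho\delta\qquad\text{for all } j\in J_i.$$
The same bound holds for their minimum $\sigma$. For $C\rho<\mu$ this contradicts the hypothesis, so each box contains at most one of the points. □
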